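# The Path-TSP: An Asymmetric Solvable Case That Turns Hard, and a Symmetric Transfer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does a polynomially solvable case of the travelling salesman problem (TSP) remain solvable when the tour is replaced by a path between two prescribed cities? We show that in general it does not, unless P = NP. We construct a class of asymmetric metric instances, given by integer parameters and closed under the deletion of cities, on which the TSP can be solved in $O(n^3)$ time while the Path-TSP is strongly NP-hard. We also show that this cannot happen for symmetric cases that are solved by pyramidal tours on every subset of the cities. If every principal submatrix of a symmetric matrix has a pyramidal optimal tour in the given numbering, then the Path-TSP can be solved in $O(n^{11})$ time.

**Keywords:** *combinatorial optimization, Path-TSP, tractable special case, hereditary class, pyramidal tour, NP-hardness.*

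## 1 Introduction

An instance of the Path-TSP consists of an $n\times n$ distance matrix and two cities $s\ne t$. The task is to find a shortest path from $s$ to $t$ that visits every city once. The TSP reduces to $n-1$ such problems on the same matrix, so every polynomially solvable case (p.s.c.) of the Path-TSP is a p.s.c. of the TSP. This paper is about the converse.

Many p.s.c. of the TSP are known; see the surveys [2, 5, 8]. Çela, Deineko and Woeginger [3] observed that their solutions do not simply carry over to paths. They then gave polynomial algorithms for the Path-TSP on Demidenko matrices (see also [4]) and on Van der Veen matrices, with a separate structural analysis for each class. This raises two questions. Is there a common reason why these cases stay solvable? And can a solvable case turn hard when the two end cities are prescribed?

For approximation algorithms, Traub, Vygen and Zenklusen [11] gave a general reduction from the symmetric metric Path-TSP to the TSP, and Li [10] has recently treated the asymmetric problem. For exact algorithms the second question needs a closure assumption. Without one, graphs with a vertex of degree one would already separate Hamiltonian cycles from Hamiltonian paths. We require the class to be *hereditary*, that is, closed under the deletion of cities, as are all classes defined by four-point conditions [5].

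**Our contribution.** We answer both questions.

- The Path-TSP is polynomially solvable on every symmetric matrix whose principal submatrices all have pyramidal optimal tours in the given numbering (Theorem 1). No system of inequalities is assumed. The theorem therefore covers every hereditary class of pyramidally solvable symmetric matrices, including both classes of [3]. On those two classes the algorithms of [3] are faster.
- There is a hereditary class of asymmetric metric instances, given by their defining parameters, on which the TSP is polynomially solvable (Theorem 2) and the Path-TSP is strongly NP-hard (Theorem 3). We know of no earlier hereditary class that separates the two problems.

The first proof develops the exchange arguments of [3, 5]. It also uses the idea that a circular drawing with a sparse crossing graph has small width, which was studied by Hickingbotham, Illingworth, Mohar and Wood [7]. The class in the second result is built for the purpose. Its tour algorithm combines an assignment step, in the spirit of Lawler's upper triangular case [9], with patching along a line as in Gilmore and Gomory [6] and Atallah and Kosaraju [1].

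## 2 Definitions and Notations

All distances are finite, and diagonal entries play no role. Running times count arithmetic operations.

**Definition 1** *A* tour *is a cyclic ordering of all cities. An* $(s,t)$-TSP-path *is an ordering $\tau=\langle\tau_1=s,\tau_2,\dots,\tau_n=t\rangle$ of all cities. The length of either is the sum of the entries $c_{uv}$ over consecutive cities $u,v$. A matrix $C=(c_{uv})$ is* metric *if it is nonnegative and $c_{uw}\le c_{uv}+c_{vw}$ for all distinct $u,v,w$. It need not be symmetric.*

**Definition 2** *A tour on a subset of $\{1,\dots,n\}$ is* pyramidal *if it goes from the smallest city to the largest in increasing order and returns in decreasing order. A matrix is* hereditarily pyramidal *if, on every set of at least three cities, some shortest tour is pyramidal.*

**Definition 3** *For a symmetric matrix $C$ and $i<j<k<l$ put*

$$\delta(i,j,k,l)=c_{ik}+c_{jl}-c_{ij}-c_{kl},\qquad \nu(i,j,k,l)=c_{il}+c_{jk}-c_{ij}-c_{kl}.$$

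*A pair $j<k$ is a* D-pair *if $\delta(i,j,k,l)\ge0$ for all $i<j$ and $l>k$. It is a* V-pair *if $\nu(i,j,k,l)\ge0$ for all such $i,l$.*

The Demidenko matrices of [3] are those in which all pairs are D-pairs, and the Van der Veen matrices are those in which all pairs are V-pairs. Both are hereditarily pyramidal [2, 12].

## 3 The Path-TSP on hereditarily pyramidal distance matrices

All matrices in this section are symmetric. We first extract inequalities from the existence of pyramidal optimal tours.

**Lemma 3.1** *In a hereditarily pyramidal matrix, every pair $j<k$ is a D-pair or a V-pair.*

*Proof.* Suppose that $j<k$ is neither, and drop $j,k$ from the arguments of $\delta$ and $\nu$. Let $(i,l)$ minimize $\delta$ and let $(i',l')$ minimize $\nu$. Both minima are negative.

Consider the cities $\{i,i',j,k,l,l'\}$, where $i=i'$ or $l=l'$ is possible. Every pyramidal tour on them contains the edge $ii'$ if $i\ne i'$, and the edge $ll'$ if $l\ne l'$. We omit these edges from all lengths and put

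$$A=c_{ij}+c_{i'j}+c_{kl}+c_{kl'}.$$

In a pyramidal tour, $j$ and $k$ lie on the same slope or on different slopes. Accordingly, for suitable $\{a,a'\}=\{i,i'\}$ and $\{b,b'\}=\{l,l'\}$, its length is

$$c_{aj}+c_{jk}+c_{kb}+c_{a'b'}=A+\nu(a',b')$$

or

$$c_{aj}+c_{jb}+c_{a'k}+c_{kb'}=A+\delta(a',b).$$

The tour $\langle i',i,k,j,l,l'\rangle$, with repeated cities listed once, has length

$$c_{ik}+c_{jk}+c_{jl}+c_{i'l'}=A+\delta(i,l)+\nu(i',l').$$

By the choice of the two negative minima, it is shorter than every pyramidal tour, a contradiction. ∎

**Lemma 3.2** *Suppose that every pair $(j,j+1)$ is a D-pair or a V-pair. Then the cities can be renumbered in $O(n^3)$ time so that*

$$c_{ik}+c_{jl}\ \ge\ \min\{c_{ij}+c_{kl},\ c_{il}+c_{jk}\}\qquad\text{for all } i<j<k<l. \tag{1}$$

*Proof.* For $i<j<k<p<l$, expanding the definitions gives

$$\delta(i,j,p,l)=\delta(i,j,k,l)+\delta(i,k,p,l)=\nu(i,j,k,p)+\nu(j,k,p,l),$$

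$$\nu(i,j,p,l)=\nu(i,j,k,l)+\delta(j,k,p,l)=\delta(i,j,k,p)+\nu(i,k,p,l).$$

Hence $(j,p)$ is a D-pair if $(j,k)$ and $(k,p)$ are both D-pairs or both V-pairs. It is a V-pair if one of them is a D-pair and the other a V-pair.

Colour the cities red and blue, giving $j+1$ the colour of $j$ exactly when $(j,j+1)$ is a D-pair. By induction, two cities of the same colour form a D-pair, and two cities of different colours form a V-pair.

Place the red cities on a circle in increasing order, followed by the blue cities in decreasing order. Take cities $i<j<k<l$. If $j$ and $k$ have the same colour, then the two crossing chords on these four cities are $ik$ and $jl$. Otherwise they are $il$ and $jk$. In both cases the crossing chords cost at least $c_{ij}+c_{kl}$ together. Numbering the cities along the circle gives (1). ∎

From now on assume (1), and place the cities on a circle in the order $1,\dots,n$. Two edges *cross* if they have four distinct ends that alternate on the circle. Crossings need not be avoidable, but their pattern can be restricted.

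**Definition 4** *Let $e_a=\tau_a\tau_{a+1}$, $1\le a<n$, be the edges of an $(s,t)$-TSP-path $\tau$. Four edges with indices $a<a'<b<b'$ form a* forbidden quadruple *if $e_a$ crosses $e_b$ and $e_{a'}$ crosses $e_{b'}$.*

**Lemma 3.3** *Under (1), some optimal $(s,t)$-TSP-path has no forbidden quadruple.*

*Proof.* Among the optimal paths choose one, $\tau$, whose straight-line drawing has minimum Euclidean length. Replacing two crossing edges by either of the other two pairings of their ends strictly shortens the drawing.

Let $e_a$ cross $e_b$, with $a<b$. Replacing them by $\tau_a\tau_b$ and $\tau_{a+1}\tau_{b+1}$ gives an $(s,t)$-TSP-path, so it must strictly increase the cost. By (1), replacing them by $\tau_a\tau_{b+1}$ and $\tau_b\tau_{a+1}$ therefore does not increase the cost.

Applying this second replacement to both pairs of a forbidden quadruple gives

$$\langle\tau_1,\dots,\tau_a,\ \tau_{b+1},\dots,\tau_{b'},\ \tau_{a'+1},\dots,\tau_b,\ \tau_{a+1},\dots,\tau_{a'},\ \tau_{b'+1},\dots,\tau_n\rangle.$$

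This is an optimal $(s,t)$-TSP-path with a shorter drawing, a contradiction. ∎

For an interval $I=\{p,\dots,q\}$ of cities, let $d(I)$ be the number of edges of $\tau$ with exactly one end in $I$.

**Lemma 3.4** *Let $\tau$ have no forbidden quadruple. Every interval $I$ with $|I|\ge2$ and $d(I)\le4$ splits into two nonempty intervals $I_1,I_2$ with $d(I_1),d(I_2)\le4$.*

*Proof.* Let $X$ be the graph with vertices $e_1,\dots,e_{n-1}$ in which two edges of $\tau$ are adjacent if they cross or share a city. If its vertices are placed on a circle in this order, no two edges of $X$ cross. So $X$ is outerplanar and contains no subdivision of $K_{2,3}$.

Put $d=d(I)$. If $d\le2$, split off the first city of $I$. Otherwise let $f_1,\dots,f_d$ be the edges leaving $I$, with ends $z_1\le\dots\le z_d$ in $I$. Call an edge of $\tau$ *inner* if both of its ends lie in $I$, and view it as a closed real interval. Let $h(r)$ be the number of inner edges containing $[r,r+1]$.

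We claim that if $z_a<z_{a+1}$, then $h(r)\le2$ for some $r$ with $z_a\le r<z_{a+1}$. Consider the paths in $X$ from $f_a$ to $f_{a+1}$ whose interior is nonempty and consists of inner edges. No three of them are internally disjoint. By Menger's theorem, some set of at most two inner edges meets all of them.

If the claim fails, the remaining inner edges still cover $[z_a,z_{a+1}]$. Take an inclusion-minimal cover by these edges, ordered from left to right. Consecutive members cross or share a city. The first member contains $z_a$, so it crosses $f_a$ or shares a city with it. The same holds for the last member and $f_{a+1}$. This gives a path in $X$ avoiding the separating set, a contradiction. The claim follows.

If $d=3$, then $z_1<z_2$ or $z_2<z_3$, since each city meets at most two edges. The claim gives a split in which each part meets at most two of the edges $f_a$, and at most two edges join the parts. The same argument works if $d=4$ and $z_2<z_3$.

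It remains to consider $d=4$ and $z_2=z_3=z$. Then $z<z_4$, and $f_2,f_3$ are consecutive edges of $\tau$. Every edge counted by $h(z)$ crosses both $f_2$ and $f_3$. Two such edges would form a forbidden quadruple with $f_2,f_3$, so $h(z)\le1$. Splitting after $z$ gives $d(I_1)\le4$ and $d(I_2)\le2$. ∎

**Theorem 1** *Let $C$ be a symmetric matrix that is hereditarily pyramidal in the given numbering. For any $s\neq t$, an optimal $(s,t)$-TSP-path can be found in $O(n^{11})$ time. The same holds for every symmetric matrix satisfying (1).*

*Proof.* By Lemmas 3.1 and 3.2 we may assume (1).

A *partial solution* on an interval $I$ is a partition of $I$ into directed paths in which $s$, if present, is first on its path, and $t$, if present, is last. Its *type* is the set of pairs (first city, last city) of its paths. Its *degree* is the number of first cities other than $s$ plus the number of last cities other than $t$. Each interval has $O(n^4)$ types of degree at most four.

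Process the intervals by increasing size, starting with single cities, and store at most one partial solution of each such type. For every split of $I$ into two intervals, combine every two stored solutions of the parts. Try all ways of adding arcs from last cities of either part to first cities of the other that give a partial solution of degree at most four. Keep the cheapest result of each type.

There are $O(1)$ ways to add the arcs. Their feasibility, their cost and the resulting type depend only on the two types and the chosen arcs. The total time is $O(n^3\cdot n^4\cdot n^4)$.

Let $\tau$ be the path of Lemma 3.3. Its restriction to $I$ has degree $d(I)$. By Lemma 3.4 and induction, whenever $d(I)\le4$ we store a solution with the same type as this restriction and no greater cost. For $I=\{1,\dots,n\}$ this is an optimal $(s,t)$-TSP-path. ∎

Lemma 3.2 needs only consecutive pairs. The algorithm therefore also applies under Van der Veen's original conditions [12], which ask only that the pairs $(j,j+1)$ be V-pairs. Condition (1) also includes the relaxed Kalmanson matrices of [5].

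## 4 The TSP and the Path-TSP on sweep distance matrices

Think of a tool that sweeps a strip from left to right and pays for steep moves. At any city it may be lifted and reset, and a reset includes a small charge for travel between levels. A tour will have to pay for such travel past every level. A path can avoid the charge altogether, but only by satisfying a Boolean formula.

**Definition 5** *A* sweep instance *is given by the following data.*

*(a) An integer $m\ge1$ and $n$ distinct integer points $v=(x_v,y_v)$ with $0\le x_v\le m$. These are the cities, and $y_v$ is the* height *of $v$.*

*(b) For each city, an integer* entry level *$a_v$ and an integer* exit level *$b_v$. Each of the two is a nondecreasing function of the height.*

*(c) A set of* links *$(u,v)$ with $x_u=0$, $x_v=m$ and $a_u=b_v$, each with an integer $g_{uv}\le0$.*

*(d) Pairwise distinct positive integers $\alpha_v,\beta_v$ ($2n$ in all), and integers $K,Z,N$ with $N>\sum_v(\alpha_v+\beta_v)$ and $N>n\max_{u,v}|b_u-a_v|$.*

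*Put $Q=2m^4$. For pairs with $x_u<x_v$ that are not links, put*

$$g_{uv}=\left\lfloor Q\,\frac{(y_v-y_u)^2}{x_v-x_u}\right\rfloor .$$

*The* reset cost *is $r_{uv}=N^2K+N(\beta_u+\alpha_v)+|b_u-a_v|$, and the distances are*

$$c_{uv}=\begin{cases}Z+\min\{r_{uv},\,N^2g_{uv}\}&\text{if }x_u<x_v,\\ Z+r_{uv}&\text{otherwise.}\end{cases}$$

Deleting cities, together with their links, preserves (a)–(d) and all remaining distances. So sweep instances form a hereditary class, and so do metric sweep instances. As for Euclidean or Gilmore–Gomory instances, the defining data are part of the input.

The constant $Z$ does not affect which tours or paths are optimal. The matrix is metric once $Z$ is at least three times the largest value of $|c_{uv}-Z|$. We omit $Z$ from all lengths below.

**Definition 6** *A* run *is a nonempty sequence of cities with strictly increasing $x$-coordinates. It* leads *from the entry level of its first city to the exit level of its last city. A run is* free *if none of its arcs is a link. A* run system *$\mathcal R$ is a partition of the cities into runs. We put*

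$$G(\mathcal R)=K|\mathcal R|+\sum_{(u,v)\text{ arc of a run}}g_{uv},\qquad W(\mathcal R)=\sum_{v\text{ first in its run}}\alpha_v+\sum_{u\text{ last in its run}}\beta_u .$$

A run that is not free consists of a single link, so it leads from a level to the same level.

A *schedule* orders the runs of a system, cyclically or linearly, and joins consecutive runs by resets. Let $B$ be the sum of $|b_u-a_v|$ over these resets. The *value* of a schedule is obtained by charging $N^2g_{uv}$ within runs and $r_{uv}$ between runs. For a cyclic schedule it equals

$$N^2G+NW+B,\qquad\text{where } 0\le W<N \text{ and } 0\le B<N. \tag{2}$$

For a linear schedule that starts at $s$ and ends at $t$ it equals

$$N^2(G-K)+N(W-\alpha_s-\beta_t)+B. \tag{3}$$

Every schedule gives a tour or path whose length is at most its value. Conversely, cutting a tour or path at all arcs with $c_{uv}=r_{uv}$ gives a schedule whose value equals its length. Both problems therefore amount to finding a schedule of minimum value.

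The next lemma adapts the classical corner-cutting argument for curves of least energy.

**Lemma 4.1** *A run system minimizing $G$ does not contain two free runs of which one starts strictly lower and ends strictly higher than the other.*

*Proof.* To a run associate the piecewise linear function $f$ on $[0,m]$ that interpolates its cities and is constant before the first city and after the last. Its *energy* $\int_0^m f'(x)^2\,dx$ is the sum of $(y_v-y_u)^2/(x_v-x_u)$ over the arcs of the run. By strict convexity, every other continuous piecewise linear function through these cities has larger energy.

Suppose that two free runs have functions with $f_1(0)<f_2(0)$ and $f_1(m)>f_2(m)$. Let $\xi\in(0,m)$ be the last point at which the functions agree. Their right slopes at $\xi$ differ. Exchange between the two runs all cities with $x>\xi$. Neither new run is empty, since otherwise both right slopes would be zero.

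Splicing $f_1$ and $f_2$ at $\xi$ gives two functions through the cities of the new runs, with the same total energy as before. Since cities are distinct points, one of the old runs has no city with $x=\xi$. The spliced function that begins along this run has a corner at $\xi$, but its run has no city there. Hence the new runs have strictly smaller total energy.

At most two arcs disappear and at most two appear. The decrease is therefore a positive rational with denominator at most $m^4$. After multiplication by $Q$ it is at least $2$, while rounding down the two old arcs loses less than $2$. If a new arc is a link, its cost is nonpositive, which can only help. Thus $G$ decreases, a contradiction. ∎

Call a level *occupied* if some run leads from it or to it. A *gap* is the open interval between two consecutive occupied levels. Its *flux* $\varphi$ is the number of runs leading from a level below it minus the number leading to a level below it. This is also the number of runs crossing the gap upwards minus the number crossing it downwards.

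Links cross no gap, and levels are monotone in the height. So Lemma 4.1 gives the following property.

> (∗) If $\mathcal R$ minimizes $G$, then a gap of flux $\varphi$ is crossed by exactly $|\varphi|$ runs, all in the same direction.

**Lemma 4.2** *A run system minimizing $NG+W$ can be found in $O(n^3)$ time. All such systems minimize $G$, and they all have the same first cities and the same last cities.*

*Proof.* Form a bipartite graph with a tail copy and a head copy of each city, and an edge $(u,v)$ whenever $x_u<x_v$. Run systems correspond exactly to matchings. Uncovered head copies are first cities, and uncovered tail copies are last cities. Up to a constant, $NG+W$ is the weight of the matching under the edge weights $N(g_{uv}-K)-\beta_u-\alpha_v$. Minimizing it is an assignment problem. Since $0\le W<N$, a minimizer also minimizes $G$, and all minimizers have the same $W$.

Suppose that two optimal matchings cover different vertex sets. Then their symmetric difference has a path component. Switching both matchings along this path preserves the sum of their weights, so both remain optimal. In each matching, exactly the two ends of the path change between covered and uncovered. So $W$ changes by $\pm\omega\pm\omega'$ for two distinct positive numbers $\omega,\omega'$ from (d). This is nonzero, a contradiction. ∎

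**Theorem 2** *Given the data of a sweep instance, an optimal tour can be found in $O(n^3)$ time.*

*Proof.* By (2), an optimal cyclic schedule uses a system minimizing $NG+W$. By Lemma 4.2, all such systems have the same occupied levels, gaps and fluxes.

A cyclic schedule traces a closed walk through all occupied levels. Its resets must cross a gap of flux $\varphi\ne0$ at least $|\varphi|$ times. By (∗), no run crosses a gap of flux zero, so the resets must cross it at least twice. Multiplying these numbers by the lengths of the gaps and summing gives a lower bound $B^*$ on $B$. This bound is the same for all minimizing systems.

Now take any minimizing system, and regard its runs as arcs on the occupied levels. Across each gap with $\varphi\ne0$, add $|\varphi|$ arcs directed against the runs. Across each other gap, add one arc in each direction. The resulting directed multigraph is connected and balanced, and it has $O(n^2)$ arcs. Order the runs as they occur in an Euler circuit. The added arcs have total length $B^*$, so the triangle inequality on the line gives $B\le B^*$. This schedule is optimal. ∎

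For a path the lower bound $B^*$ is no longer valid, and the choice among the minimizing systems becomes hard.

**Theorem 3** *The Path-TSP is strongly NP-hard on metric sweep instances, even when their defining data are given.*

*Proof.* We reduce from 3-SAT with $k\ge4$ variables and $q\ge1$ clauses, each containing three distinct literals. Put $d=k+1$ and $m=4kq$.

Call the numbers $w=1,\dots,m$ *wires*, and divide them into $2q$ consecutive *stages* of $2k$ wires each. Label the wires of each stage with the $2k$ literals, using every literal once. In stages $2i-1$ and $2i$, the three literals of clause $i$ come first.

*Cities.* We use the following cities, each with a potential $\pi$ needed for the analysis.

| City | Range | Position | $\pi$ |
|---|---|---|---|
| $v_{x,j}$ | $0\le x\le m,\ 1\le j\le d$ | $(x,\ x-j)$ | $j$ |
| $L_w$ | $1\le w\le m$ | $(0,\ w-1)$ | $0$ |
| $R_w$ | $1\le w\le m$ | $(m,\ w-1-d)$ | $d+1$ |
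| $P_h$ | $1\le h\le k$ | $(0,\ -d-h)$ | $0$ |
| $T_h$ | $1\le h\le k$ | $(m,\ m-1+h)$ | $d+1$ |

The cities $v_{x,j}$ form the *band*. There are $\rho=d+m+k$ *left* cities, with $x=0$, and equally many *right* cities, with $x=m$. Put $s=v_{0,d}$ and $t=v_{m,1}$.

*Levels.* The entry level is $0$ at negative heights and $3q$ at heights $m$ and above. In between it is fixed by the cities $L_w$:

- in stage $2i-1$, it is $3i-2$ for the first three wires and $3i-1$ for the others;
- in stage $2i$, it is $3i$.

The exit level is $0$ at heights below $-d$ and $3q$ at heights $m-d$ and above. In between it is fixed by the cities $R_w$:

- in stage $2i-1$, it is $3i-3$;
- in stage $2i$, it is $3i-2$ for the first three wires and $3i-1$ for the others.

Both levels are nondecreasing in the height.

*Links.* We take the following links, each with $g=-Qd$:

- $(L_w,R_{w'})$, if $w'$ lies in the stage after that of $w$ and has the same label;
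- $(P_h,R_w)$, if $w$ lies in the first stage and is labelled by a literal of variable $h$;
- $(L_w,T_h)$, if $w$ lies in the last stage and is labelled by a literal of variable $h$.

All of them satisfy (c). Let the numbers $\alpha_v,\beta_v$ be $1,\dots,2n$, and put $K=Q(d+1)n+1$. Choose $N$ to satisfy (d) and $Z$ to make the matrix metric. All numbers can be taken polynomially bounded in $k$ and $q$.

*Step 1: tight arcs.* We claim that whenever $x_u<x_v$,

$$g_{uv}\ \ge\ Q\,\bigl(1+\pi(u)-\pi(v)\bigr). \tag{4}$$

Call the arc *tight* if equality holds. We claim further that the tight arcs are exactly the links and, for each wire $w$,

- its *off-arcs* $(v_{w-1,j},v_{w,j})$ for $1\le j\le d$;
- its *on-arcs* $(L_w,v_{w,1})$, $(v_{w-1,d},R_w)$, and $(v_{w-1,j},v_{w,j+1})$ for $1\le j<d$.

Links are tight by construction. For any other pair put $X=x_v-x_u$ and $Y=y_v-y_u$, and compare $Y^2/X$ with $1+\pi(u)-\pi(v)$.

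If both cities are in the band, the difference is $Y^2/X+X-Y-1$. For $X=1$ this is $Y^2-Y\ge0$, with equality exactly for $Y\in\{0,1\}$. For $X\ge2$ it is at least $3X/4-1>0$.

Otherwise $\pi(u)=0$ or $\pi(v)=d+1$, and so $1+\pi(u)-\pi(v)\le0\le Y^2/X$. Equality throughout holds exactly for the arcs $(L_w,v_{w,1})$ and $(v_{w-1,d},R_w)$.

A positive difference is at least $1/m$, so it survives multiplication by $Q$ and rounding. This proves both claims.

Every run system has at least $\rho$ runs. If it has exactly $\rho$, its first cities are the left cities and its last cities are the right cities. Then $W$ has a fixed value $W_0$. Moreover, the right-hand sides of (4), summed over the arcs of the system, telescope to

$$G_0=Q\bigl(n-\rho-(m+k)(d+1)\bigr)\le Qn.$$

If the system has more than $\rho$ runs, then $G\ge K(\rho+1)-Qdn>K\rho+G_0$.

Hence always $G\ge K\rho+G_0$. Equality holds exactly for the *tight systems*, namely those with $\rho$ runs and only tight arcs. By (3), an $(s,t)$-TSP-path of length at most

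$$\Theta=N^2\bigl(K(\rho-1)+G_0\bigr)+N(W_0-\alpha_s-\beta_t)$$

exists if and only if some tight system has a linear schedule from $s$ to $t$ with $B=0$.

*Step 2: tight systems are truth assignments.* In the bipartite graph of Lemma 4.2, a tight system is a matching of tight arcs covering the head copies of all non-left cities and the tail copies of all non-right cities. The arcs of wire $w$ form the path

$$L_w,\ v_{w,1},\ v_{w-1,1},\ v_{w,2},\ v_{w-1,2},\ \dots,\ v_{w,d},\ v_{w-1,d},\ R_w,$$

whose inner vertices meet no other tight arc. So each wire has two possible states. It is *on* if exactly its on-arcs are used, and then $L_w$ and $R_w$ lie in free runs. It is *off* if exactly its off-arcs are used, and then $L_w$ and $R_w$ must be covered by links.

The links between stages force all wires with the same label to have the same state. The city $P_h$ forces exactly one of the two literals of variable $h$ to be off. Conversely, each such choice of states extends to a tight system. Thus tight systems correspond to truth assignments, with "on" meaning "true". In particular they exist and minimize $G$, so Lemma 4.1 and (∗) apply to them.

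*Step 3: scheduling a tight system.* Suppose that the assignment falsifies clause $i$. Then the runs leading from or to level $3i-2$ are three links, and they all stay on that level. A schedule with $B=0$ that starts on level $0$ cannot reach them.

Now suppose that the assignment satisfies the formula. The occupied levels are $0,\dots,3q$. There are $2k+1$ runs leading from level $0$ and $2k$ leading to it. On each of the levels $1,\dots,3q-1$ the two numbers are equal. So every gap has flux $1$, and by (∗) it is crossed by exactly one run, upwards.

Some free run leads from each level $\ell\in\{1,\dots,3q\}$. For $\ell=3i-2$ this holds because clause $i$ is satisfied. For the other levels it holds because the cities $L_w$ with that entry level carry both literals of some variable.

No run jumps over such a level $\ell$. A run that did would be free and would start lower than a free run leading from $\ell$. By Lemma 4.1 the latter would also lead to a level above $\ell$, so two runs would cross the same gap. Consequently there is one run from $\ell$ to $\ell+1$ for each $\ell<3q$, and every other run stays on its level.

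The run of $s$ starts lowest among the free runs, and some free run leads to level $0$, because some wire of the first stage is on. By Lemma 4.1 the run of $s$ stays on level $0$. Likewise, the run of $t$ ends highest among the free runs, and some free run leads from level $3q$. So the run of $t$ stays on level $3q$.

Begin with the run of $s$. On each level, take all remaining runs that stay there and then the run to the next level, keeping the run of $t$ for the very end. This schedule has $B=0$.

Thus an $(s,t)$-TSP-path of length at most $\Theta$ exists if and only if the formula is satisfiable. ∎

**Corollary 4.3** *Unless* P = NP, *no polynomial-time algorithm solves the asymmetric metric Path-TSP exactly, even with an oracle that returns an optimal tour on any requested subset of the cities.*

*Proof.* On the instances of Theorem 3, the oracle can be simulated in polynomial time by Theorem 2. ∎

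## 5 Conclusions and perspectives

Prescribing two end cities can turn a hereditary p.s.c. of the asymmetric metric TSP into a strongly NP-hard problem. For symmetric hereditarily pyramidal matrices, on the other hand, the Path-TSP is always polynomially solvable. The two cases found in [3] are instances of this general fact.

Two questions lie between these results and remain open. Is there a hereditary class of *symmetric* matrices that separates the TSP from the Path-TSP? And is the Path-TSP polynomially solvable on all *asymmetric* hereditarily pyramidal matrices? Our hard class is asymmetric and its optimal tours need not be pyramidal, so it settles neither question.
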